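# THE RESIDUAL VARIANCE OF DISTANCE FEATURES: CUT LOCI AND A TRANSITION IN DIMENSION SEVEN

Claude

*Autonomous unpublished manuscript*

## Abstract

Regressing landmark distances on low-frequency diffusion coordinates can strengthen a change-point statistic by a large factor. We determine how this factor grows with the frequency cutoff $\Lambda$ on a smooth closed Riemannian manifold. If the landmark's cut locus has codimension $c$, the factor is $\Lambda^{c+2+o(1)}$ for every metric in dimension at most six. This law fails in every higher dimension. In general the exponent lies between $\min\{c+2,(2c+11)/3\}$ and $c+2$, and both ends are attained for every $c$. A seven-dimensional example has exponent $23/3$. These results give sharp bounds on the Sobolev regularity of a Riemannian distance function, without genericity or analyticity assumptions. They also show that only round spheres attain the largest exponent at a dense set of landmarks.

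## 1 Introduction

Directions, pairs of angles and planar shapes are recorded on spheres, tori and projective spaces. Distances to a few landmarks are convenient features for detecting a change in such data, but much of their variance comes from slowly varying components. Anonymous (2027) removes these components by regression on a finite diffusion span. When that span carries no contrast, the leading signal is multiplied by the ratio of raw to residual variance. That paper evaluates the ratio on the circle, where two retained frequencies give a factor of about 69. We ask what geometric quantity controls this gain on other manifolds.

The answer depends on how smooth a distance function is across its cut locus. Semiconcavity shows that its gradient has bounded variation (Mantegazza and Mennucci, 2003), which gives residual variance $O(\Lambda^{-3})$. In Euclidean space, the Fourier tail of a bounded function of bounded variation is governed by its squared jumps (Hernandez, 2017; Beretti and Gennaioli, 2024). These are the closest analytic results, and they already explain the rate for cut loci of codimension one. In higher codimension the jump term vanishes and leaves the rate undetermined.

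Geometry supplies information about the singular set. The Hausdorff dimension of a cut locus is an integer (Itoh and Tanaka, 1998), and regular conjugate points have a precise local description (Warner, 1965). Finer structure theorems hold outside exceptional sets of codimension two or three (Angulo Ardoy and Guijarro, 2011; Miura and Tanaka, 2022). Exceptional sets cannot simply be discarded in our problem, because the distance function can be nearly singular on a comparatively large region around them.

We bound the contribution of all such regions. It cannot change the exponent in codimension at most five, whereas from codimension six onward a cusp can dominate the residual variance. No other degeneracy gives a worse exponent than the cusp. To our knowledge, neither this bound nor the transition has been observed before.

Section 2 defines the gain, Section 3 states the results, and Section 4 gives examples. The appendices contain the proofs.

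## 2 Distance features and the cut locus

### 2.1 Model and residual variance

Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $n$, and write $d_a=d(a,\cdot)$. Let $\Pi_\Lambda$ project onto the eigenfunctions of $-\Delta$ with eigenvalue at most $\Lambda^2$. Define

$$E_a(\Lambda)=\|(I-\Pi_\Lambda)d_a\|_{L^2(\mathcal M)}^2 .$$

Fix landmarks $a_1,\dots,a_m$ and a pooled law $\nu$ whose density is bounded above and away from zero. For this diffusion span, the residual variance and gain in Proposition 3.3 of Anonymous (2027) are

$$v_\perp(\Lambda)=\sum_{j=1}^m\min_{f\in\operatorname{ran}\Pi_\Lambda}\|d_{a_j}-f\|^2_{L^2(\nu)},\qquad G(\Lambda)=\frac{\sum_j\operatorname{Var}_\nu(d_{a_j})}{v_\perp(\Lambda)}.$$

We write $\lesssim$ and $\asymp$ for inequality and equality up to constants independent of the scale parameters. Equivalence of the two $L^2$ norms gives

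$$G(\Lambda)^{-1}\asymp\sum_{j=1}^mE_{a_j}(\Lambda).\tag{1}$$

### 2.2 Cut points and conjugate multiplicity

For a unit vector $v\in T_a\mathcal M$, let $\rho(v)$ be the last time at which $t\mapsto\exp_a(tv)$ minimizes length. The function $\rho$ is continuous. We call $\rho(v)v$ a *cut vector*, and its *multiplicity* is the dimension of the kernel of $d\exp_a$ there.

The images of the cut vectors form the cut locus $\operatorname{Cut}(a)$. It is the closure of the set of points joined to $a$ by at least two minimizing geodesics (Bishop, 1977). Put

$$c=c(a)=n-\dim_{\mathrm H}\operatorname{Cut}(a).$$

This is an integer between $1$ and $n$. Lemma A.3 records that $c-1$ is the least multiplicity of a cut vector.

## 3 Theoretical results

### 3.1 The gain exponent

Set

$$\kappa(c)=\min\Big\{c+2,\ \frac{2c+11}{3}\Big\},$$

so that $\kappa(c)=c+2$ exactly when $c\le5$.

**Theorem 3.1.** *For every $\mathcal M$, every landmark $a$ and every $\varepsilon>0$, as $\Lambda\to\infty$,*

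$$\Lambda^{-(c+2)}\lesssim E_a(\Lambda)\lesssim\Lambda^{-\kappa(c)+\varepsilon}.\tag{2}$$

*If $c\le3$ or $c=n$, then $E_a(\Lambda)\asymp\Lambda^{-(c+2)}$.*

The proof is in Sections B and C. In Sobolev terms, $d_a\in H^s(\mathcal M)$ for every $s<\kappa(c)/2$, and $d_a\notin H^{1+c/2}(\mathcal M)$.

When $n\le6$, either $c\le5$ or $c=n$. Equation (1) then gives the following law.

**Corollary 3.2.** *If $n\le6$, then $G(\Lambda)=\Lambda^{2+\min_jc(a_j)+o(1)}$. In particular, the gain exponent exists and is an integer.*

The two exponents in (2) have an informal explanation at resolution $h=1/\Lambda$. A crease of codimension $c$ leaves an error of size $h$ on a volume $h^c$, and so contributes $h^{c+2}$. A cusp along that crease leaves the smaller error $h^{4/3}$ on a volume $h\cdot h^{2c/3}$, and so contributes $h^{(2c+11)/3}$. The second contribution is larger when $c>5$.

### 3.2 Sharpness and sphere rigidity

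The round sphere $\mathbb S^c$ attains the left side of (2). The next result attains the right side whenever the two exponents differ.

**Theorem 3.3.** *For all integers $6\le c<n$, there are a smooth metric on $\mathbb S^n$ and a landmark $a$ with $c(a)=c$ and*

$$E_a(\Lambda)=\Lambda^{-(2c+11)/3+o(1)}.$$

Thus Corollary 3.2 fails in every dimension $n\ge7$. The lower bound in (2) also identifies the manifolds on which projection is most effective.

**Corollary 3.4.** *Let $n\ge2$. If $\liminf_{\Lambda\to\infty}\Lambda^{n+1}E_a(\Lambda)=0$ for a dense set of landmarks, then $\mathcal M$ is a round sphere. In that case $E_a(\Lambda)\asymp\Lambda^{-(n+2)}$ for every $a$.*

Both results are proved in Section D.

## 4 Examples

### 4.1 Standard sample spaces

Table 1 applies Theorem 3.1 to classical cut loci. The circle entry agrees with the explicit formula in Proposition D.1 of Anonymous (2027). The torus and two-sphere used in that paper have equal dimension but different exponents.

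Table 1: Growth of the gain for any fixed set of landmarks.

| Space | $c$ | $G(\Lambda)$ |
|---|---|---|
| Circle, flat torus, $\mathbb{RP}^n$ | 1 | $\asymp\Lambda^3$ |
| $\mathbb S^2$, complex projective space | 2 | $\asymp\Lambda^4$ |
| Quaternionic projective space | 4 | $\Lambda^{6+o(1)}$ |
| Round $\mathbb S^n$ | $n$ | $\asymp\Lambda^{n+2}$ |

### 4.2 A metric with a dominant cusp

Write points of $\mathbb R^n$ as $(y,z)\in\mathbb R^{n-c}\times\mathbb R^c$. For $s=(s_1,s')\in\mathbb R^{n-c}$, let $\phi(s)=s_1^4/4+|s'|^2/2$. For large $L$, the function $L+\phi(\omega_1,\dots,\omega_{n-c})$ on $\mathbb S^{n-1}$ is the support function of a smooth convex body $\Omega$.

We close $\Omega$ by attaching a geodesic ball, in the spirit of Weinstein (1968). Identify $\partial\Omega$ radially with $\mathbb S^{n-1}$. Near $\partial\Omega$ the Euclidean metric is $dr^2+g'_r$, where $r$ is outward signed distance. Choose a smooth family of metrics $g_t$, $0<t\le1$, on $\mathbb S^{n-1}$ that equals $t^2g_{\rm round}$ near $0$ and $g'_{1-t}$ near $1$. Attach the ball with metric $dt^2+g_t$ to $\Omega$, and let $a$ be its center.

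This gives a smooth metric on $\mathbb S^n$. On $\Omega$ we have $d_a=1+\operatorname{dist}(\cdot,\partial\Omega)$. Minimizing the distance over supporting hyperplanes gives $d_a=1+L-V$, where

$$V(y,z)=\max_{|s|\le1}\big\{y\cdot s+|z|\sqrt{1-|s|^2}-\phi(s)\big\}.\tag{3}$$

The cut locus lies in $\{z=0\}$. The quartic term creates a cusp along $\{y_1=0,\ z=0\}$.

## 5 Conclusion

Up to dimension six, the gain exponent of a distance feature is two plus the codimension of its cut locus. In higher dimensions a cusp can lower the exponent to $(2c+11)/3$, and no smooth metric lowers it further. These are population statements for fixed landmarks, and they do not account for the cost of estimating the regression. We have not determined whether the factor $\Lambda^\varepsilon$ can be removed when $4\le c<n$.

# Appendix

Section A represents the distance locally through the Legendre transform of a smooth function. Sections B and C prove the two sides of (2). Section D treats the example and sphere rigidity.

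## A Auxiliary lemmas and notation

### A.1 Standard analytic facts

Write $D_yf(x)=f(x+y)-f(x)$ in a coordinate chart. We use two standard facts.

**(F1)** Let $s>0$ and $f\in L^2(\mathcal M)$. Suppose each point has a coordinate ball $U$ and an integer $r>s$ with $\|D_y^rf\|_{L^2(U)}=O(|y|^s)$. Then $\|(I-\Pi_\Lambda)f\|_{L^2}=O(\Lambda^{-s})$.

Indeed, the hypothesis places $f$ in $B^s_{2,\infty}=(L^2,H^r)_{s/r,\infty}$ (Triebel, 1983), and one interpolates the bounds for $I-\Pi_\Lambda$ on $L^2$ and $H^r$.

**(F2)** For $\beta\in C_c^\infty((1,\infty))$, the operator $\beta_h=\beta(-h^2\Delta)$ is a semiclassical pseudodifferential operator of order $-\infty$ with principal symbol $\beta(|\cdot|_g^2)$ (Zworski, 2012, Theorem 14.9). Its kernel therefore satisfies, for every $N$,

$$|\beta_h(x,x')|\lesssim h^{-n}\{1+d(x,x')/h\}^{-N},\qquad h^n\beta_h(\exp_qhY,\exp_qhY')\to\check\beta(Y-Y').$$

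Here $\check\beta$ is the convolution kernel of $\beta(-\Delta_{\mathbb R^n})$. The convergence is uniform in $q$ and locally uniform in $Y,Y'$.

By the spectral theorem, $\|\beta_hd_a\|_{L^2}^2\lesssim E_a(1/h)$. Also, $\beta_h$ annihilates constants, and $\|\beta_hf\|_\infty=O(h^N)$ uniformly on bounded subsets of $C^\infty(\mathcal M)$.

### A.2 A Legendre chart

Fix coordinates centered at a cut point, and concentric closed balls $B_1\subset B_2\subset B_3$ of increasing radii with $a\notin B_3$. Norms and derivatives in this chart are Euclidean. Let $x(t,v)=\exp_a(tv)$, and let $p(t,v)$ be the covector dual to the velocity. A dot denotes $\partial_t$. For a large constant $K$, put

$$u=\tfrac K2|x|^2-d_a,\qquad \xi=Kx-p,\qquad \mathcal K=\{(t,v):0<t\le\rho(v),\ x(t,v)\in B_3\}.$$

**Lemma A.1.** *The map $\xi$ is a coordinate system on a neighborhood $O$ of the compact set $\mathcal K$. There is a smooth function $\psi(\xi)$ on $O$ with the following properties, where $Q=\nabla^2\psi$ and $T=\nabla^3\psi$.*

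*(i) We have $\nabla\psi=x$. For $x'\in B_3$,*
$$u(x')=\max_{\xi\in O}\{\xi\cdot x'-\psi(\xi)\},$$
*and the maximum is attained at every $\xi\in\mathcal K$ lying over $x'$. On $\mathcal K$, $0\le Q\le I$. Off the cut locus, $\nabla^2u=Q^{-1}$. At a cut vector, $\dim\ker Q$ is its multiplicity.*

*(ii) On $\mathcal K$, $|T(\eta,\eta,\eta)|\lesssim\langle Q\eta,\eta\rangle^{1/2}|\eta|^2$.*

*(iii) On $\mathcal K$, $T(\dot\xi,\eta,\eta)=-\langle g^{-1}\eta,\eta\rangle+O(|Q\eta||\eta|)$.*

*Proof. Part (i).* Fix $r_0>0$ smaller than the injectivity radius and than $d(a,B_3)$. For $(t,v)$ near $\mathcal K$, whether minimizing or not,
$$d_a(x')\le t-r_0+d(x(t-r_0,v),x').$$
The right side is uniformly smooth near $x'=x$, where it has value $t$ and differential $p$. For large $K$ it follows that $d_a(x')\le t+p\cdot(x'-x)+\frac{K-1}2|x'-x|^2$ on $B_3$. With $\psi=\xi\cdot x-\frac K2|x|^2+t$, this reads

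$$u(x')\ge\xi\cdot x'-\psi+\tfrac12|x'-x|^2.\tag{4}$$

On $\mathcal K$, equality holds at $x'=x$. Adding (4) for two points of $\mathcal K$ gives $(\xi-\xi')\cdot(x-x')\ge|x-x'|^2$. Hence on $\mathcal K$ the value $\xi$ determines $x$, then $p$, then $t=d_a(x)$ and $v$.

The same inequality on a slightly larger ball gives $|dx|\le|d\xi|$ for $t<\rho(v)$, and by continuity on all of $\mathcal K$. Since $(t,v)\mapsto(x,p)$ is an immersion, $d\xi$ is invertible there. A local diffeomorphism that is injective on a compact set is injective near it.

The Gauss lemma $p\cdot dx=dt$ gives $d\psi=x\cdot d\xi$. The remaining claims follow from (4), from $dx=Q\,d\xi$, and from $\nabla u=\xi$ off the cut locus.

*Part (ii).* We argue as for the inequality of Glaeser (1963). By (i), $\psi$ lies above its tangent plane at each $\xi\in\mathcal K$. For a unit vector $\eta$, Taylor expansion at $\xi\pm s\eta$ gives
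$$|T(\eta,\eta,\eta)|\le3\langle Q\eta,\eta\rangle/s+Cs\qquad(0<s\le s_0).$$
Take $s=s_0\langle Q\eta,\eta\rangle^{1/2}$, or let $s\to0$ if this number vanishes.

*Part (iii).* Differentiate $g^{ij}\partial_id_a\partial_jd_a=1$ twice. The matrix $A=\nabla^2d_a$ satisfies
$$\dot A+Ag^{-1}A+R_1A+AR_1^\top+R_2=0$$
with $R_1,R_2$ bounded. Substitute $A=KI-Q^{-1}$ and multiply by $Q$ on both sides. This gives the claim for $\dot Q=T(\dot\xi,\cdot,\cdot)$ off the cut locus, and continuity extends it to $\mathcal K$. □

For $x\in B_2\setminus\operatorname{Cut}(a)$, let $(t,v)$ be its minimizing polar coordinates and define

$$t_*=\rho(v)-t,\qquad\tau=1/\operatorname{tr}Q^{-1},\qquad J=\det Q,\qquad P=\tau Q^{-1}.$$

We regard these as functions of $x$ or of $\xi$, so that $\nabla_x=Q^{-1}\nabla_\xi$ and Lebesgue measure transforms by $dx=J\,d\xi$. The least eigenvalue of $Q$ lies in $[\tau,n\tau]$.

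Continuity of $\rho$ and compactness show that $t_*\to0$ as $x$ approaches the cut locus. We take $B_2$ so small that $t_*$ is small on it and the remaining geodesic segment stays in $B_3$. Write $Q_0,T_0$ for the values of $Q,T$ at the cut vector $\rho(v)v$.

**Lemma A.2.** *Suppose every cut vector has multiplicity at least $k\ge1$. On $B_2\setminus\operatorname{Cut}(a)$,*

$$\tau\asymp t_*,\qquad|Q-Q_0|+|T-T_0|\lesssim\tau,\qquad|\nabla_\xi\tau|\asymp1,\qquad J\lesssim\tau^k,$$

$$0\le u(x+y)-u(x)-\xi\cdot y\lesssim|y|^2/\tau\qquad(x+y\in B_3).\tag{5}$$

*The set $\{\tau\le\sigma\}$ has $\xi$-measure $O(\sigma)$ and $x$-measure $O(\sigma^{k+1})$.*

*Proof.* Smoothness along the geodesic gives $|Q-Q_0|+|T-T_0|\lesssim t_*$. Thus $k$ eigenvalues of $Q$ are $O(t_*)$, so $\tau\lesssim t_*$ and $J\lesssim t_*^k$.

Let $x_0$ be the cut point of this geodesic. Then $d_a\ge d_a(x_0)-d(x_0,\cdot)$, with equality at $x$. The Hessian of $d(x_0,\cdot)$ is $O(1/t_*)$ within distance $t_*/2$ of $x$. This proves (5), with $t_*$ in place of $\tau$, in that range. The Lipschitz bound on $u$ covers larger $y$. Hence $|Q^{-1}|\lesssim1/t_*$, and $\tau\asymp t_*$.

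Next, $\partial_w\tau=\operatorname{tr}(P\,\partial_wQ\,P)$ is $O(|w|)$. Lemma A.1(iii) gives $\dot\tau=-\operatorname{tr}(Pg^{-1}P)+O(\tau)$. Since $\operatorname{tr}P=1$ and $\tau$ is small, $|\dot\tau|\gtrsim1$. This proves $|\nabla_\xi\tau|\asymp1$.

Finally, $\{t_*\lesssim\sigma\}$ has measure $O(\sigma)$ in $(t,v)$, and hence in $\xi$. Multiplying by $J\lesssim\sigma^k$ bounds its $x$-measure. □

### A.3 Codimension and multiplicity

The next lemma is a form of the theorem of Itoh and Tanaka (1998). Its proof also uses the tangency of conjugate kernels studied by Warner (1965).

**Lemma A.3.** *Let $k$ be the least multiplicity of a cut vector. Then $c=k+1$. The set $\mathcal A$ of points joined to $a$ by at least two minimizing geodesics has $\mathcal H^{n-c}(\mathcal A)>0$.*

*Proof.* Suppose $k=0$. An open set of directions has nonconjugate cut vectors. Their images lie in $\mathcal A$ and have positive $\mathcal H^{n-1}$ measure, since $\exp_a$ is a local diffeomorphism there. The cut locus always has dimension at most $n-1$ (Mantegazza and Mennucci, 2003).

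Suppose $k\ge1$, and consider a cut vector of multiplicity $j$. Near it, the sum $f$ of the $j$ smallest eigenvalues of $Q$ is smooth. At each nearby cut vector of multiplicity $j$, we have $f=0$ and $df=\sum_iT(e_i,e_i,\cdot)$, where $(e_i)$ is an orthonormal basis of $\ker Q$. Lemma A.1(iii) gives $\dot f<0$ there. Lemma A.1(ii) and polarization give $df=0$ on $\ker Q$.

Thus $\Sigma=\{f=0\}$ is locally a smooth graph over $v$, and $\nabla\psi|_\Sigma$ has rank $n-1-j$ at these cut vectors. For a smooth map, the image of the set where the rank is at most $l$ has Hausdorff dimension at most $l$ (Federer, 1969, Theorem 3.4.3). A countable cover gives $\dim_{\mathrm H}\operatorname{Cut}(a)\le n-1-k$.

When $j=k$, all nearby cut vectors have multiplicity $k$, by upper semicontinuity and minimality. So $\Sigma$ is locally the graph of $\rho$, and $\nabla\psi|_\Sigma$ has constant rank $n-1-k$. Its image contains a submanifold of that dimension. The fibers have dimension $k\ge1$, so this submanifold lies in $\mathcal A$. □

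## B Proof of the lower bound

Fix a nonzero $\beta$ as in (F2). For $q\in\mathcal A$, the first variation formula gives

$$h^{-1}\{d_a(\exp_qhY)-d_a(q)\}\to w_q(Y)=\min_e\langle e,Y\rangle,$$

where $e$ ranges over the terminal velocities of minimizing geodesics from $a$. The function $w_q$ is one-homogeneous and nonlinear. Since $d_a$ is Lipschitz, (F2) and dominated convergence give
$$h^{-1}\beta_hd_a(\exp_qhY)\to(\check\beta*w_q)(Y).$$

The limit is real analytic, because its Fourier transform has compact support. It is not identically zero. Otherwise $\widehat w_q$ would vanish on an annulus, and by homogeneity everywhere off the origin. Then $w_q$ would be a polynomial, and therefore linear. Fatou's lemma now yields

$$\liminf_{h\to0}h^{-n-2}\int_{B(q,h)}|\beta_hd_a|^2>0\qquad(q\in\mathcal A).$$

Let $\mathcal A_j$ consist of the $q\in\mathcal A$ for which this normalized integral is at least $1/j$ for all $h<1/j$. By Lemma A.3, some $\mathcal A_j$ has positive $(n-c)$-dimensional Hausdorff content. A maximal $2h$-separated subset of it has $\gtrsim h^{c-n}$ points. Summing over the corresponding disjoint balls gives
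$$E_a(1/h)\gtrsim h^{c-n}h^{n+2}=h^{c+2}.\qquad\square$$

## C Proof of the upper bound

In Sections C.1–C.3, assume $k=c-1\ge1$. Fix an integer $r\ge4$, and let $h=|y|$ be small. We estimate the size of a finite difference, the measure of the family of lines on which it can have that size, and its oscillation along one line.

### C.1 Pointwise differences

**Lemma C.1.** *For $x\in B_1\setminus\operatorname{Cut}(a)$ and $0\le j\le r$, with $\tau$ and $J$ evaluated at $x$,*

$$|D_y^3u(x+jy)|^2\lesssim h^6\tau^{c-5}/J,\tag{6}$$

$$|D_y^ru(x)|\lesssim(h\tau^{-3/2})^r.\tag{7}$$

*Proof. Step 1: the third derivative.* We work on $B_2\setminus\operatorname{Cut}(a)$. Let $k_0=\dim\ker Q_0\in[k,n-1]$. Let $\delta_0$ be the least positive eigenvalue of $Q_0$, and put $\delta=\tau+\delta_0$. By Lemma A.2, the eigenvalues $\alpha_1\le\dots\le\alpha_n$ of $Q$ satisfy $\alpha_i\asymp\tau$ for $i\le k_0$, and $\alpha_{k_0+1}\asymp\delta$. Hence $J\lesssim\tau^k\delta$.

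For a unit vector $e$, put $\eta=Q^{-1}e$. Then $|\eta|\le1/\tau$ and $|Q_0\eta|\lesssim1$. Consequently
$$\langle Q_0\eta,\eta\rangle\le\min\{|Q_0\eta|^2/\delta_0,\ |Q_0\eta||\eta|\}\lesssim1/\delta.$$
We have $\nabla^3u(e,e,e)=-T(\eta,\eta,\eta)$. Applying Lemma A.1(ii) at the cut vector gives

$$|\nabla^3u(e,e,e)|\le|T_0(\eta,\eta,\eta)|+C\tau|\eta|^3\lesssim\tau^{-2}\delta^{-1/2}.\tag{8}$$

*Step 2: variation of $\tau$ and $J$.* We claim that

$$|\nabla_x\log\tau|+|\nabla_x\log J|\lesssim\tau^{-1}\delta^{-1/2}.\tag{9}$$

The first bound follows from (8) and $1/\tau=\operatorname{tr}\nabla^2u$. In an eigenbasis of $Q$,
$$\partial_{x_l}\log J=\sum_i\frac{T_{iil}}{\alpha_i\alpha_l}.$$
If $i,l\le k_0$, the summand equals $-\alpha_iu_{iil}$, and (8) applies. Otherwise $\alpha=\max(\alpha_i,\alpha_l)\gtrsim\delta$. Polarizing Lemma A.1(ii) on the span of the two eigenvectors gives $|T_{iil}|\lesssim\alpha^{1/2}$. The summand is then $O(\tau^{-1}\alpha^{-1/2})$, which proves (9).

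*Step 3: proof of (6).* Put $\ell=\tau(J/\tau^k)^{1/2}$, so that $\ell\lesssim\tau\delta^{1/2}$. By (8) and (9),
$$|\nabla^3u|\lesssim\frac1{\tau\ell},\qquad|\nabla_x\log\tau|+|\nabla_x\log\ell|\lesssim\frac1\ell.$$
Thus $\ell$, extended by zero on the cut locus, is Lipschitz. For a large constant $C$, the ball $B(x,\ell(x)/C)$ avoids the cut locus, and $\tau$ and $\ell$ change by bounded factors on it.

If $(r+3)h\le\ell/C$, Taylor's formula gives $|D_y^3u(x+jy)|\lesssim h^3/(\tau\ell)$. Otherwise (5) gives the bound $h^2/\tau\lesssim h^3/(\tau\ell)$. Since $(\tau\ell)^{-2}=\tau^{c-5}/J$, this proves (6).

*Step 4: proof of (7).* Freeze $\tau$ and $Q$ at $x$, and consider
$$\Psi(w)=\tau^{-2}\{\psi(\xi+\tau Q^{-1/2}w)-\psi(\xi)-\tau x\cdot Q^{-1/2}w\}.$$
Its Hessian at zero is $I$. Its third derivative there is bounded by Lemma A.1(ii). Its derivative of order $i\ge4$ is $O(\tau^{i/2-2})=O(1)$.

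The derivatives at zero of its local Legendre transform are polynomials in these derivatives, so they are bounded too. Up to an affine function, that transform is $z\mapsto\tau^{-2}u(x+\tau Q^{1/2}z)$. Therefore $|\nabla^ru|\lesssim\tau^{2-3r/2}$.

By (9) and $\delta\ge\tau$, the function $\tau^{3/2}$, extended by zero, is Lipschitz. Taylor's formula gives (7) when $h$ is below a small multiple of $\tau^{3/2}$. For larger $h$, it follows from boundedness of $u$. □

### C.2 Projections of the degenerate regions

Define
$$S_{\sigma,\theta}=\{x\in B_1\setminus\operatorname{Cut}(a):\ \sigma\le\tau<2\sigma,\ \ \theta\le J<2\theta\}.$$
This set is empty unless $\sigma^n\lesssim\theta\lesssim\sigma^k$. The next estimate will cancel the factor $1/J$ in (6).

**Lemma C.2.** *For every $\varepsilon>0$, the orthogonal projection of $S_{\sigma,\theta}$ onto any hyperplane has $(n-1)$-dimensional measure $O(\theta\sigma^{-\varepsilon})$.*

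*Proof.* Let $\mathbf n=\nabla_\xi\tau/|\nabla_\xi\tau|$. Write $\nabla'$ for the part of $\nabla_\xi$ orthogonal to $\mathbf n$. Put $\mu=1+|\nabla'P|$ and $T_w=\partial_wQ$.

*Step 1: tangential derivatives control the normal.* We show that

$$|Q^{-1}\mathbf n|\lesssim\mu.\tag{10}$$

Since $|Q^{-1}|\le1/\tau$, we may assume that $\tau\mu$ is small. Choose a unit vector $e\in\ker Q_0$, so that $|Qe|\lesssim\tau$. For $w\perp\mathbf n$ we have $\partial_wP=-\tau Q^{-1}T_wQ^{-1}$. Applying this matrix to $Qe$ gives

$$|Q^{-1}T_we|\lesssim\mu|w|\qquad(w\perp\mathbf n).\tag{11}$$

Let $b=T_ee$. For $w\perp\mathbf n$, symmetry of $T$ and (11) give
$$b\cdot w=Qe\cdot Q^{-1}T_we=O(\tau\mu|w|).$$
Lemma A.1(iii) gives $|b\cdot\dot\xi|\gtrsim1$. Hence

$$b=\alpha\mathbf n+O(\tau\mu),\qquad|\alpha|\gtrsim1.\tag{12}$$

By Lemma A.1(ii), $T_0(e,e,e)=0$, so $b\cdot e=O(\tau)$. Then (12) implies $\mathbf n\cdot e=O(\tau\mu)$. Write $e=w+(\mathbf n\cdot e)\mathbf n$ with $w\perp\mathbf n$. By (11),
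$$Q^{-1}b=Q^{-1}T_we+(\mathbf n\cdot e)\,Q^{-1}T_{\mathbf n}e=O(\mu).$$
Applying $Q^{-1}$ to (12) proves (10).

*Step 2: integrating tangential derivatives.* Let $W$ be the set of $\xi\in\mathcal K$ over $B_2$ with $\sigma/2\le\tau\le4\sigma$ and $\theta/2\le J\le4\theta$. Let $f$ be $J/\theta$ or an entry of $P$. We claim that

$$\int_W|\nabla'f|\,d\xi\lesssim\sigma^{1-\varepsilon}.\tag{13}$$

Put $F=(\tau/\sigma,f)$. Since $|\nabla_\xi\tau|\asymp1$, we have $|\nabla'f|\asymp\sigma|dF_1\wedge dF_2|$. It suffices to bound the integral of the absolute value of each $2\times2$ minor of $dF$ by $O(\sigma^{-\varepsilon})$.

We use the polynomial approximation method of Yomdin (1983). Cover $\mathcal K$ by $O(\sigma^{-\varepsilon})$ cubes in $O$ with side comparable to $\sigma^{\varepsilon/n}$. The map $F$ is a rational function of the entries of $Q$. On $\{\sigma I/4\le Q\le2I\}$, its first two derivatives in those entries are bounded by a fixed power of $1/\sigma$.

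On each cube, replace $Q$ by a Taylor polynomial whose degree is large in terms of $n$ and $\varepsilon$. This gives a rational map $\widetilde F$ of bounded degree. On $W$, its values and minors differ from those of $F$ by $O(1)$. In particular, $\widetilde F(W)$ lies in a fixed square.

Restrict $\widetilde F$ to a two-plane parallel to two coordinate axes. By Bézout's theorem, each value has a bounded number of nondegenerate preimages. The area formula therefore bounds the integral of the corresponding absolute minor over that slice of $W$ by a constant. Integrating the other coordinates and summing over cubes proves (13).

*Step 3: the projection.* Choose $\chi_0\in C_c^\infty((1/2,4))$ equal to one on $[1,2]$. Choose a smooth $\zeta$ supported inside $B_2$ and equal to one on $B_1$. The function
$$\chi=\zeta(x)\,\chi_0(\tau/\sigma)\,\chi_0(J/\theta)$$
is smooth, has compact support and equals one on $S_{\sigma,\theta}$. Its variation is at least one on every line meeting that set. The projection therefore has measure at most $\int|\nabla_x\chi|\,dx$.

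By (10), $|\nabla_x\tau|\lesssim\mu$. Since $|\nabla_\xi J|\lesssim J/\tau$, (10) also gives $|\nabla_xJ|\lesssim(J\mu+|\nabla'J|)/\tau$. Using (13) and $|W|\lesssim\sigma$, we obtain

$$\int|\nabla_x\chi|\,dx\lesssim\frac\theta\sigma\int_W\Big(1+|\nabla'P|+\frac{|\nabla'J|}\theta\Big)d\xi\lesssim\theta\sigma^{-\varepsilon}.\qquad\square$$

### C.3 Oscillation along lines

The following approximation resembles the one used for scalar conservation laws by DeVore and Lucier (1990).

**Lemma C.3.** *For every $\varepsilon,N>0$ there is a continuous function $\widetilde u$ on $\mathbb R^n$ with $|u-\widetilde u|\lesssim h^N$ on $B_3$, such that every line parallel to $y$ splits into $O(h^{-\varepsilon})$ intervals on which $D_y^3\widetilde u$ is monotone.*

*Proof.* Cover $\mathcal K$ by $M=O(h^{-\varepsilon/2})$ closed cubes $C_i\subset O$ with side comparable to $h^{\varepsilon/(2n)}$. On $C_i$, approximate $\psi$ within $O(h^N)$ by a Taylor polynomial $\psi_i$ of fixed degree. Put
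$$u_i(x)=\max_{\xi\in C_i}\{\xi\cdot x-\psi_i(\xi)\},\qquad\widetilde u=\max_iu_i.$$
Lemma A.1(i) gives the error bound.

Consider linear combinations of at most four translates of the $u_i$, restricted to a line. They belong to a single semialgebraic family, whose parameters are the coefficients, cubes, translations and line. By uniform cell decomposition (van den Dries, 1998, Chapter 3), each member is monotone and of constant sign on each of a bounded number of intervals covering the line.

Comparing all pairs $u_i,u_j$ splits the line into $O(M^2)$ intervals on which $\widetilde u$ equals a single $u_i$. Refining four translates of this partition gives $O(M^2)$ intervals on which $D_y^3\widetilde u$ is a member of the family. A bounded further subdivision of each proves the lemma. □

### C.4 Completion of the proof of Theorem 3.1

We verify the hypothesis of (F1) near each point. Away from $\{a\}\cup\operatorname{Cut}(a)$ the function $d_a$ is smooth.

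*Step 1: the landmark and the case $c=n$.* In normal coordinates at $a$, we have $d_a=|x|$ and $|D_y^rd_a|\lesssim\min\{h,h^r|x|^{1-r}\}$. For large $r$ the squared integral is $O(h^{n+2})$, which suffices for every $c$.

If $c=n\ge2$, the cut locus is connected and has dimension zero, so it is a point $a^*$. The same is true on a circle. Then $d_a=d(a,a^*)-d_{a^*}$, and the same estimate applies at $a^*$. Hence $E_a(\Lambda)\lesssim\Lambda^{-n-2}$.

It remains to estimate differences of $u$ on $B_1$.

*Step 2: the case $c=1$.* The function $u$ is convex and Lipschitz, so $0\le D_y^2u\lesssim h$. With $\zeta\ge0$ a cutoff equal to one on $B_1$,
$$\int_{B_1}|D_y^2u|^2\lesssim h\int\zeta\,D_y^2u=h\int u\,D_{-y}^2\zeta\lesssim h^3.$$

*Step 3: the cases $c=2,3$.* For every $c\ge2$, the region $\{\tau\le h\}$ has volume $O(h^c)$, and differences of $u$ are $O(h)$. This region contributes $O(h^{c+2})$.

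By (6) and Lemma A.2,
$$\int_{B_1\cap\{\sigma\le\tau<2\sigma\}}|D_y^3u|^2dx\lesssim h^6\sigma^{c-4}.$$
For $c\le3$, the sum over $\sigma=h,2h,4h,\dots$ is $O(h^{c+2})$. Since $(c+2)/2<3$, (F1) applies.

*Step 4: general $c$.* Fix a small $\varepsilon>0$, and take $N=n+3$ in Lemma C.3. By (7), the region $\{\tau\ge h^{2/3-\varepsilon}\}$ contributes $O(h^{3r\varepsilon})$ to $\int_{B_1}|D_y^ru|^2$. This is negligible when $r$ is large. The region $\{\tau\le h\}$ was treated in Step 3. The rest is covered by $O(\log^2(1/h))$ nonempty dyadic sets $S=S_{\sigma,\theta}$ with $h\le\sigma\le h^{2/3-\varepsilon}$.

Fix one such set. Put $f=D_y^3\widetilde u$ and $R^2=Ch^6\sigma^{c-5}/\theta$. Since $\theta\lesssim\sigma^{c-1}$, we have $R\gtrsim h^3$, so the approximation error is negligible compared with $R$. For large $C$, (6) gives $|f(x+jy)|\le R$ for all $x\in S$ and $0\le j\le r$.

Let $f_R$ be $f$ truncated to $[-R,R]$. On $S$ we then have $D_y^r\widetilde u=D_y^{r-4}(D_yf_R)$. By Lemma C.3, $f_R$ has total variation $O(Rh^{-\varepsilon})$ on each line parallel to $y$. On such a line,
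$$\int|D_yf_R|^2\le2R\int|D_yf_R|\lesssim R^2h^{1-\varepsilon}.$$
Integrating over the lines that meet $S$ and applying Lemma C.2 gives

$$\int_S|D_y^ru|^2\lesssim h^{2N}+R^2h^{1-\varepsilon}\theta\sigma^{-\varepsilon}\lesssim h^{2N}+h^{7-2\varepsilon}\sigma^{c-5}.\tag{14}$$

If $c\le5$, then $h^7\sigma^{c-5}\le h^{c+2}$, because $\sigma\ge h$. If $c>5$, then $h^7\sigma^{c-5}\le h^{(2c+11)/3-(c-5)\varepsilon}$, because $\sigma\le h^{2/3-\varepsilon}$.

Summing (14) gives $\int_{B_1}|D_y^ru|^2\lesssim h^{\kappa(c)-(c+3)\varepsilon}$. Since $\varepsilon$ is arbitrary, (F1) proves (2). □

## D Proofs of sharpness and rigidity

### D.1 Proof of Theorem 3.3

Use the metric of Section 4.2, and write $y=(y_1,y')$. The variables $y'$ and $s'$ are absent when $n=c+1$.

*Step 1: the cut locus.* For $z\ne0$, the objective in (3) has negative definite Hessian in $s$ and an interior maximizer. Hence $V$ is smooth there, and $\operatorname{Cut}(a)\subset\Omega\cap\{z=0\}$.

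At $(\nabla\phi(s),0)$ with $|s|<1$, the maximizer is $s$. Thus $V$ increases by at least $|z|\sqrt{1-|s|^2}$ in every $z$-direction and is not differentiable. These points fill an open subset of $\{z=0\}$, so $c(a)=c$. Theorem 3.1 now supplies the upper bound on $E_a$.

*Step 2: rescaling near the cusp.* For $z\neq0$, the maximizer satisfies
$$y_1=s_1^3+\varrho s_1,\qquad y'=(1+\varrho)s',\qquad\varrho=\frac{|z|}{\sqrt{1-|s|^2}},$$
and $\nabla V=(s,\sqrt{1-|s|^2}\,z/|z|)$.

Fix $|y_0'|\le1/2$ and $1\le|z_0|\le2$. Put
$$x_h=(0,y_0',h^{2/3}z_0),\qquad b=|z_0|/\sqrt{1-|y_0'|^2}.$$
At $x_h+hY$ with $Y$ bounded, the first two equations give $|s_1|\le|hY_1|^{1/3}$ and $|s'|\le1/2+O(h)$. It follows that $s'=y_0'+O(h^{2/3})$ and $h^{-2/3}\varrho\to b$. Therefore $h^{-1/3}s_1\to w_b'(Y_1)$, where
$$(w_b')^3+b\,w_b'=Y_1,\qquad w_b(0)=0.$$

The factor $\sqrt{1-|s|^2}$ differs from its value at $x_h$ by $O(h^{2/3})$. The quantity $h^{-1/3}(z/|z|-z_0/|z_0|)$ converges to a linear function of $Y$. Integrating the gradient gives, locally uniformly,

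$$h^{-4/3}\{V(x_h+hY)-V(x_h)-h\nabla V(x_h)\cdot Y\}\to w_b(Y_1)+q(Y),\tag{15}$$

where $q$ is a quadratic form. The point $x_h$ is at distance at least $h^{2/3}$ from the cut locus. By Lemma A.2, the left side of (15) is $O(|Y|^2)$ whenever $|hY|$ is below a fixed constant.

*Step 3: the spectral tail.* Subtract from $d_a$ its affine Taylor polynomial at $x_h$, multiplied by a fixed cutoff equal to one near $(0,y_0',0)$. This changes $\beta_hd_a$ by $O(h^N)$ for every $N$. Convolution with $\check\beta$ annihilates $q$. Hence (F2), (15) and dominated convergence give

$$h^{-4/3}\beta_hd_a(hY_1,y_0',h^{2/3}z_0)\to-\{\beta(-\partial^2)w_b\}(Y_1).$$

The Fourier transform of $w_b$ is not compactly supported. Otherwise $w_b'$ would extend to an entire solution of its cubic equation, with growth $O(1+|Y_1|^{1/3})$. Liouville's theorem would make it constant, which is impossible.

We can therefore choose $\beta$ so that the limit is nonzero for $b=3/2$ and some $Y_1$. By continuity, it is nonzero on an open set of $(Y_1,y_0',z_0)$. The volume element is $h^{1+2c/3}\,dY_1\,dy_0'\,dz_0$. Fatou's lemma gives, for all small $h$,

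$$E_a(1/h)\gtrsim\|\beta_hd_a\|_{L^2}^2\gtrsim h^{8/3}\,h^{1+2c/3}=h^{(2c+11)/3}.\qquad\square$$

### D.2 Proof of Corollary 3.4

If $c(a)\le n-1$, then (2) gives $E_a(\Lambda)\gtrsim\Lambda^{-n-1}$. So $c(a)=n$ on a dense set. As in Step 1 of Section C.4, each such $a$ has a point $a^*$ with
$$d_a+d_{a^*}\equiv d(a,a^*).$$
This identity passes to limits, so by compactness every $a\in\mathcal M$ has such a point. Every $x\ne a,a^*$ then lies in the interior of a minimizing geodesic from $a$ to $a^*$. Hence $\operatorname{Cut}(a)=\{a^*\}$.

The wiedersehen theorem of Green, Berger, Kazdan, Weinstein and Yang states that a closed connected Riemannian manifold in which every cut locus is a single point is a round sphere (Besse, 1978, Appendices D and E; Yang, 1980). The final assertion is the case $c=n$ of Theorem 3.1. □
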